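# The Minimax Rate for a Bivariate Polarization Measure under Single Crossing

Claude

*Autonomous unpublished manuscript*

## Abstract

The overlap $\theta=\int\min\{f,g\}$ of two densities is an inverse measure of polarization between two groups. We estimate it from two independent samples of size $n$. The densities live on the unit square, have a known upper bound, and cross once: $f\ge g$ on an upper set and $f\le g$ elsewhere. No smoothness or margin condition is imposed, and the contact set is unrestricted. The minimax rate is exactly $\sqrt{\log n/n}$. The same rate governs tests of $f=g$, honest confidence intervals and the excess risk of classification, and no finite number of derivatives improves it. The natural estimator, which maximizes the empirical discrepancy over upper sets, is therefore not rate optimal. If in addition the likelihood ratio is monotone and $f+g$ is bounded away from zero, the minimax rate for $\theta$ is $n^{-1/2}$.

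*Some key words:* Overlap coefficient; Minimax rate; Monotone classification; Poissonization.

*JEL Classification Number:* C12, C13, C14.

## 1 Introduction

Two groups are polarized to the extent that their outcome distributions have little in common. Anderson (2004) measures what they have in common by

$$\theta=\int\min\{f(x),g(x)\}\,dx .$$

Anderson, Linton and Whang (2009) derive a normal limit for a bias-corrected kernel estimator of $\theta$. Their theory concerns a fixed pair of smooth densities and restricts the way $f-g$ approaches zero. Their aim is inference that is robust to the shape of the contact set $\{f=g\}$, and they note that nearly equal densities distort the usual approximation.

Smoothness alone cannot give uniform root-$n$ accuracy. With $s$ derivatives on the line, the rate for an $L_1$ norm is $n^{-s/(2s+1)}$ up to logarithms (Lepski, Nemirovski and Spokoiny (1999); Han, Jiao and Mukherjee (2020)). An order restriction can give it. Anderson, Linton and Whang mention the scalar case with one crossing point; see also Johno and Nakamoto (2021). There $1-\theta$ is a Kolmogorov–Smirnov distance, estimable at rate $n^{-1/2}$ whatever the contact set. Their application, however, is bivariate: it compares expenditure and living space in two Chinese provinces. We ask what single crossing delivers with two indicators.

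The plane is the critical case. Upper sets just fail to be a Donsker class there (Dudley (1982)), and the problem of finding $\{f>g\}$ lies on the boundary between the two regimes of Mammen and Tsybakov (1999); see also Han (2021). Existing methods leave a gap.

- Entropy bounds, as used for monotone classification and treatment rules by Kitagawa, Sakaguchi and Tetenov (2021), give $n^{-1/2}\log n$.
- The dyadic-tree bound of Scott and Nowak (2006), usually quoted as $(\log n/n)^{1/d}$, adds one term for each scale. In the plane these terms have equal size and sum to $n^{-1/2}(\log n)^{3/2}$.
- For two uniform samples, the largest empirical discrepancy over upper sets has exact order $n^{-1/2}(\log n)^{3/4}$. This is the up-right matching theorem of Shor (1986), Rhee and Talagrand (1988) and Leighton and Shor (1989).

The best minimax lower bound known to us is $n^{-1/2}$.

We show that, for bounded single-crossing densities on the square, the answer is $n^{-1/2}(\log n)^{1/2}$. Uniform root-$n$ inference is thus impossible, and yet the matching rate can be beaten. We also show that root-$n$ estimation returns under a monotone likelihood ratio, if $f+g$ is bounded away from zero.

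The lower bound uses the second moment method (Ingster and Suslina (2003)). It hides the signal along a curve that is random at every scale, an idea from Benjamini, Pemantle and Peres (1998), Häggström and Mossel (1998) and Arias-Castro et al. (2008). We need a sharper intersection estimate than theirs, and obtain it by refining the local nondeterminism argument of Berman (1973). The upper bound uses multilinear statistics of growing degree. These resemble the statistics used for marginally relevant disorder by Giacomin, Lacoin and Toninelli (2010) and Berger and Lacoin (2018).

## 2 Estimation

We observe independent i.i.d. samples $X_1,\dots,X_n$ from $f$ and $Y_1,\dots,Y_n$ from $g$, where $f,g\le B$ on $[0,1]^2$. A set $U\subset[0,1]^2$ is an *upper set* if $x\in U$ and $x\le x'\in[0,1]^2$, coordinatewise, imply $x'\in U$. The *regret* of a Borel set $A$ is

$$\mathcal R(A)=1-\theta-\int_A(f-g)\ \ge 0 .$$

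With equal prior weights, this is twice the excess error of the rule that assigns $A$ to the first group.

Reserve $m=\lfloor n/2\rfloor$ observations from each sample, construct a set $\hat A$ from the others, and put

$$\hat\theta=1-\frac1m\sum_{\text{reserved }i}\{1(X_i\in\hat A)-1(Y_i\in\hat A)\}.\tag{1}$$

Given $\hat A$, this has mean $\theta+\mathcal R(\hat A)$ and variance at most $1/(2m)$. It remains to choose $\hat A$.

### 2.1 Single crossing

Use the coordinates $t=(x_1-x_2+1)/2$ and $y=(x_1+x_2)/2$. They map the square into itself, and the transformed densities are bounded by $2B$. Single crossing at $U$ gives

$$f\ge g\ \text{ where } y>\gamma(t),\qquad f\le g\ \text{ where } y<\gamma(t),\tag{2}$$

with the 1-Lipschitz function $\gamma(t)=\min\{1,\inf_{(t',y')\in U}(y'+|t-t'|)\}$. For any function $\beta$ write $A_\beta=\{y>\beta(t)\}$.

Set

$$\nu=n/12,\quad N=4B\nu,\quad J=\lfloor\log_2\sqrt N\rfloor,\quad \ell=\lceil\log_2J\rceil,\quad G=6\ell .$$

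Let $K_0$ be the least power of two with $K_0\ge J^{1/3}$, let $K_1=K_0+G$, and let $q$ be the least integer with $2^q\ge9\ell$. A *cell* of level $i\in\{0,\dots,J\}$ is a half-open dyadic square $Q\subset[0,1)^2$ of side $|Q|=2^{-i}$. Its centre is $(t_Q,y_Q)$, and its *base* is its projection on the $t$ axis.

From the unreserved part of each sample take three consecutive blocks, with independent Poisson$(\nu)$ sizes. If the observations run out, or if $n$ is too small for $K_0\ge2^{q+2}$ and $K_1\le J$ to hold, put $\hat A=\emptyset$. Otherwise define, for $k=1,2,3$,

$$\hat H_k(A)=N^{-1/2}\big(\#\{X_i\in A\text{ in block }k\}-\#\{Y_i\in A\text{ in block }k\}\big).$$

**Step 1: a band containing the curve.** Call $Q$ *positive* if $\hat H_1(Q)>3J|Q|$ and *negative* if $\hat H_1(Q)<-3J|Q|$. Put

$$\gamma^+(t)=1\wedge\min_{Q\text{ positive}}(y_Q+|t-t_Q|+|Q|),$$

$$\gamma^-(t)=0\vee\max_{Q\text{ negative}}(y_Q-|t-t_Q|-|Q|).$$

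Let $\mathcal B=\{\gamma^-(t)<y\le\gamma^+(t)\}$. Delete from blocks 2 and 3 all observations outside $\mathcal B$.

**Step 2: repeated squaring.** Fix a cell $R$ of level $j$ and a power of two $K$ with $K_0\le K\le J-j$. Put $j_r=j+2^{-r}K$ and $k_r=2^{-r-2}K$. For a cell $Q\subset R$ of level $j_1$, let

$$V_1(Q)=\frac1{3\sqrt K}\sum_{i=j+K}^{(j+2K-1)\wedge J}2^i\sum_{Q'\subset Q\text{ of level }i}\Big\{\hat H_2(Q')^2-\frac{M(Q')}N\Big\},\tag{3}$$

where $M(Q')$ counts the block 2 observations of both kinds in $Q'$. For $1\le r<q$ and $Q\subset R$ of level $j_{r+1}$, let

$$V_{r+1}(Q)=\frac1{3\sqrt{k_r}}\sum_{i=j_r-k_r}^{j_r-1}2^i\sum_{Q'\sim_iQ''}V_r(Q')V_r(Q'').\tag{4}$$

The inner sum is over ordered pairs of distinct level $j_r$ cells of $Q$ that lie in a common cell of level $i$. Put $S(R,K)=|R|^{-1}\sum V_q(Q)$, summed over the level $j_q$ cells of $R$.

*Flag* $R$ if $S(R,K)\ge J^8$ for some admissible $K$. *Select* a cell of level $j\le J-K_1$ if at least $J^2$ of its subcells of level $j+G$ are flagged.

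**Step 3: restricted maximization.** Let $\mathcal D(t)\subset[0,1]$ consist of

- the multiples of $2^{-K_1}$, and
- for each selected $R$ whose base contains $t$, the multiples of $2^{-K_1}|R|$ within distance $7|R|$ of $y_R$.

Let $\mathcal C$ be the finite set of functions $\beta$ that are constant on dyadic intervals of level $J$, satisfy $\beta(t)\in\mathcal D(t)$, and oscillate by at most $2|I|$ on every dyadic interval $I$. Choose $\hat\beta\in\mathcal C$ to maximize $\hat H_3(A_\beta)$, and put

$$\hat A=A_{\gamma^+}\cup(\mathcal B\cap A_{\hat\beta}).$$

### 2.2 Monotone likelihood ratio

Here we keep the original coordinates. Let $\hat h$ be the difference between the empirical measures of the unreserved $X$ and $Y$ observations. For $u\in\{1,\frac12,\frac14,\dots\}$ put $E_u^\pm(x)=(x\pm[0,u]^2)\cap[0,1]^2$. Let $a^\pm(x)$ be the supremum of the $a\in[0,1]$ such that

$$\pm\hat h(E)\ge a\,\mathrm{area}(E)\quad\text{for every }E=E^\pm_u(x)\text{ with }na^2\,\mathrm{area}(E)\ge1.\tag{5}$$

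If (5) holds for some $a$, it holds for every smaller one. Put $\hat A=\{a^+>a^-\}$.

## 3 Asymptotic Properties

Write $\rho_n=\sqrt{\log n/n}$.

**Assumptions.**

(A1) The samples are i.i.d. and mutually independent. The densities $f,g$ on $[0,1]^2$ are bounded by a known constant $B>1$.

(A2) There is an upper set $U$ with $f\ge g$ a.e. on $U$ and $f\le g$ a.e. off $U$.

(A3) $f+g\ge1/B$, and $\eta=(f-g)/(f+g)$ has a version that is nondecreasing in each coordinate.

Assumption A3 implies A2. Let $\mathcal F$ be the class of pairs satisfying A1 and A2.

**Theorem 1.** *There is $C=C(B)$ such that the estimator of Section 2.1 satisfies, for all $n\ge2$,*

$$\sup_{\mathcal F}E\,\mathcal R(\hat A)\le C\rho_n,\qquad\sup_{\mathcal F}E|\hat\theta-\theta|\le C\rho_n .$$

*Moreover $\sup_{\mathcal F}\Pr(|\hat\theta-\theta|>C\rho_n)\to0$.*

**Theorem 2.** *Fix an integer $s\ge0$. There are $c=c(s)>0$ and, for all large $n$, a prior $\Pi_n$ on pairs $(f,1)\in\mathcal F$ with the following properties.*

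*(a) Almost surely, $\theta\le1-c\rho_n$ and $\|f-1\|_{C^s}\le n^{-1/4}$.*

*(b) The total variation distance between the law of the data under the mixture $\Pi_n$ and its law under $f=g=1$ tends to zero.*

**Corollary.** *Take the model to be $\mathcal F$, or the subclass in which all derivatives of $f$ and $g$ of orders $1,\dots,s$ are bounded by one. With constants depending only on $B$ and $s$, the following hold as $n\to\infty$.*

*(a) The minimax mean absolute error for $\theta$ and the minimax expected regret both have exact order $\rho_n$.*

*(b) The hypothesis $f=g$ can be tested against $\theta\le1-C\rho_n$ with uniformly vanishing errors. Against $\theta\le1-c\rho_n$, the two worst-case errors of any test sum to at least $1-o(1)$.*

*(c) There are intervals of length $C\rho_n$ whose coverage tends to one uniformly. Any interval with uniform coverage $1-\alpha$ has length at least $c\rho_n$, with probability at least $1-2\alpha-o(1)$, when $f=g=1$.*

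**Theorem 3.** *Under A1 and A3, the estimator of Section 2.2 satisfies $E\,\mathcal R(\hat A)+E|\hat\theta-\theta|\le C(B)n^{-1/2}$. No estimator of $\theta$ has a faster uniform rate on this class.*

**Remarks.**

1. The plug-in estimator is one minus the largest empirical discrepancy over upper sets. By the matching theorem, its error at $f=g=1$ has order $n^{-1/2}(\log n)^{3/4}$. It is therefore suboptimal in both models.

2. Theorem 2 does not conflict with a root-$n$ limit at a fixed pair. It shows that no such limit is uniform over smooth single-crossing pairs in the plane, whatever estimator or bias correction is used.

3. Since $\mathcal R\ge0$, Hoeffding's inequality gives $\theta\le\hat\theta+\sqrt{\log(1/\alpha)/m}$ with probability at least $1-\alpha$, even if A2 fails. Bounds of this kind are studied by Michel, Näf and Meinshausen (2020). Under A1 and A2, this one is within $O_p(\rho_n)$ of $\theta$.

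4. The estimator of Section 2.1 establishes attainability. Its constants are far too large for practical use, and $\hat A$ need not be an upper set.

## 4 Extensions

The overlap and A2 are invariant under strictly increasing transformations of each coordinate. Theorem 1 therefore covers single-crossing densities on $\mathbb R^2$ with $f,g\le Bw_1(x_1)w_2(x_2)$, where $w_1,w_2$ are known positive densities. Its proof uses A2 only through (2), so it also covers any 1-Lipschitz boundary fragment.

Adding independent uniform coordinates carries Theorem 2 to every dimension $d\ge2$. For bounded densities, single crossing thus permits uniform root-$n$ estimation if and only if $d=1$. We do not determine the exact rate for $d\ge3$.

## A Appendix

### A.1 Informal Discussion of the Proof Technique

In the units of $\hat H_k$, the noise in a cell of level $i$ has size $2^{-i}$, and about $2^i$ such cells lie along the curve. Suppose each has signal-to-noise ratio $\tau$. Then each level carries mass $\tau$, and the total is $\tau J$. The theorems say that the critical value of $\tau$ is $J^{-1/2}$.

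For the upper bound, the sum of squares at one level has signal-to-noise ratio $\tau^2$. Adding $K$ levels raises this to $\tau'=\sqrt K\tau^2$. The result is again a signal along the same curve, so the operation can be repeated. Each round squares $\sqrt K\tau$, which explodes once it exceeds a constant. This leaves few possible heights for the curve, and the empirical process over the remaining curves is small.

For the lower bound, we take $f-g$ proportional to a regularized version of $1/(y-\Gamma(t))$, with $\Gamma$ random. This profile has logarithmically large mass. It is also a Hilbert transform of a narrow spike, so two translates have a large inner product only when their centres almost coincide. The problem reduces to counting intersections of two independent random curves.

### A.2 Proof of the Main Theorems

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line.

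For Theorem 1, extend both samples to infinite sequences, so that the blocks are independent Poisson processes. This changes $\hat A$ with probability at most $2e^{-cn}$. Let $H$ be the signed measure with density $\nu(f-g)/\sqrt N$, and let $\Xi_k=\hat H_k-H$. The total intensity $\nu(f+g)$ is at most $N$, and $e^x-1-x\le x^2$ for $|x|\le1$. Hence

$$|H|(A)\le2^J\,\mathrm{area}(A),\qquad\log Ee^{\Xi_k(\phi)}\le\int\phi^2\quad\text{if }|\phi|\le2^J.\tag{6}$$

**Lemma A1.** *With probability at least $1-C2^{-J}$, we have $\gamma^-\le\gamma\le\gamma^+$ and $|H|(R\cap\mathcal B)\le J^3|R|$ for every cell $R$.*

Condition on block 1, on this event. From now on $H,\Xi_2,\Xi_3$ denote restrictions to $\mathcal B$. The sign condition (2) and the bounds (6) still hold, and

$$|H|(R)\le J^3|R|\quad\text{for every cell }R.\tag{7}$$

Call a cell $Q$ *near* if it contains a point with $|y-\gamma(t)|\le4|Q|$. At most 11 near cells have a given base, and the ancestors of a near cell are near. For $R$ of level $j$, put

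$$a_i(R)=\frac1{|R|}\sum_{Q\subset R\text{ near, of level }i}|H(Q)|,\qquad b(R,k)=\sum_{i=j+k}^Ja_i(R).$$

Let $M_0=520$ and $\Lambda=J^{4\cdot2^q}$, so that $\log\Lambda=O(\ell^2)$.

**Lemma A2.** *For every admissible $(R,K)$, we have $\operatorname{var}S(R,K)\le1$ and $0\le ES(R,K)\le\Lambda|H|(R)/|R|$. If*

$$\sum_{i=j+K}^{(j+2K-1)\wedge J}a_i(R)\ge M_0\sqrt K,\tag{8}$$

*then $ES(R,K)\ge2J^8$.*

**Lemma A3.** *With probability at least $1-2^{-J}$, both of the following hold.*

*(a) Every selected cell has $|H|(R)\ge2^{-G}|R|/\Lambda$.*

*(b) Every cell with $b(R,K_1)\ge50M_0\sqrt J$ is selected.*

**Lemma A4.** *On the event of Lemma A3, some $\beta_0\in\mathcal C$ satisfies $|H|(A_{\beta_0}\triangle A_\gamma)\le C\sqrt J$. Moreover $\int_0^1\log\#\mathcal D(t)\,dt\le CJ^{1/3}$.*

**Lemma A5.** *Conditionally on blocks 1 and 2,*

$$E\max_{\beta\in\mathcal C}|\Xi_3(A_\beta)|\le CG^2\Big(1+\int_0^1\log\#\mathcal D(t)\,dt\Big).$$

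**Proof of Theorem 1.** The events of Lemmas A1 and A3 fail with probability $O(2^{-J})=O(n^{-1/2})$, and $\mathcal R\le2$ always. On those events, $\hat A$ agrees with $A_\gamma$ outside $\mathcal B$. By (2),

$$H(A_\gamma)-H(A_\beta)=|H|(A_\beta\triangle A_\gamma)$$

for every $\beta$. The definition of $\hat\beta$ then gives

$$\frac{\nu}{\sqrt N}\,\mathcal R(\hat A)\le|H|(A_{\beta_0}\triangle A_\gamma)+2\max_{\beta\in\mathcal C}|\Xi_3(A_\beta)|.$$

The first term is at most $C\sqrt J$. The second has conditional expectation at most $C\ell^2J^{1/3}=o(\sqrt J)$. Since $\sqrt N/\nu=\sqrt{48B/n}$, the regret is at most $C\rho_n$, both in expectation and with probability tending to one, uniformly over $\mathcal F$. The mean and variance of (1) give the claims about $\hat\theta$. Enlarging $C$ covers small $n$. ∎

For Theorem 2 we need a random curve. Put

$$L=2+\Big\lfloor\frac{\log_2n}{4s+4}\Big\rfloor,\qquad\varepsilon=2^{2-L},\qquad\delta=\frac1{10\sqrt L}.$$

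Let $Z$ and $Z_I$ be independent standard normal variables, where $I$ ranges over the dyadic subintervals of $[0,1)$ of levels $0,\dots,L-1$. Define

$$\xi(t)=\delta\sum_{I\ni t}Z_I,\qquad\Gamma(t)=\frac Z{10}+\int_0^t\xi,\qquad t_k=k\varepsilon\quad(0\le k<1/\varepsilon).$$

Let $p(u)=2\varepsilon/\{\pi(u^2+4\varepsilon^2)\}$, a Cauchy density.

**Lemma A6.** *Let $\Gamma'$ be an independent copy of $\Gamma$. There is an absolute $c_0>0$ such that, with $\tau^2=c_0/L$,*

$$E\exp\Big\{\tau^2\varepsilon\sum_kp\big(\Gamma(t_k)-\Gamma'(t_k)\big)\Big\}\le1+C\tau^2 .$$

**Proof of Theorem 2.** Let $\Omega=\{\int|\xi|\le1/4,\ |Z|\le5\}$. Since $E\xi(t)^2=1/100$, Chebyshev's inequality gives $\Pr(\Omega)\ge4/5$. On $\Omega$ we have $|\Gamma|\le3/4$.

*Retain* the index $k$ if $|\Gamma(t_{k'})-\Gamma(t_k)|\le(t_{k'}-t_k)/2$ for all $k'>k$. Scanning from left to right, we can cover the other grid points by disjoint intervals $[t_k,t_{k'})$ on which the mean of $|\xi|$ exceeds $1/2$. On $\Omega$ these have total length at most $1/2$, so at least half the indices are retained. The function equal to $\Gamma(t_k)$ on $[t_k,t_k+\varepsilon/2]$, for retained $k$, is 1-Lipschitz. Extend it to a 1-Lipschitz function $\gamma$ on $\mathbb R$.

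Fix smooth functions $\omega,\chi$ with values in $[0,1]$. Take $\omega$ nonzero and supported in $(0,1/2)$. Take $\chi$ even, equal to one on $[-2,2]$ and supported in $[-9/4,9/4]$. Put $\phi_0(u)=u/(u^2+\varepsilon^2)$ and $\phi=\chi\phi_0$.

In this proof use the coordinates $x=(\frac12,\frac12)+(y+t,\,y-t)/8$. They map $[0,1]\times[-3,3]$ into the unit square, with $dx=dt\,dy/32$. Let $\Pi_n$ be the law, given $\Omega$, of

$$g=1,\qquad f=1+\frac{\tau}{\sqrt n}\sum_{k\text{ retained}}\omega\Big(\frac{t-t_k}\varepsilon\Big)\,\phi\big(y-\Gamma(t_k)\big).$$

Since $\phi$ is odd, $\int f=1$. Also $\|f-1\|_{C^s}\le C\tau n^{-1/2}\varepsilon^{-s-1}\le n^{-1/4}$. Assumption A2 holds with the upper set $\{y>\gamma(t)\}$. Finally $\int|\phi|\ge\log(4/\varepsilon^2)$, so

$$1-\theta\ge c\tau L/\sqrt n\ge c\rho_n .$$

This proves (a).

The Fourier transform of $\phi_0$ at $v$ is $-i\pi\operatorname{sgn}(v)e^{-\varepsilon|v|}$. Plancherel's identity gives

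$$\int\phi_0(y-a)\phi_0(y-a')\,dy=\pi^2p(a-a').$$

Suppose $|a-a'|\le3/2$. Replacing $\phi_0$ by $\phi$ changes the integrand only where one of $|y-a|$, $|y-a'|$ exceeds 2. There the two are comparable, so the integral changes by at most $C$. Hence two draws $f,f'$ from $\Pi_n$ satisfy

$$n\int(f-1)(f'-1)\le W:=C\tau^2+\tau^2\varepsilon\sum_kp\big(\Gamma(t_k)-\Gamma'(t_k)\big).$$

The chi-squared divergence of the mixture from the null law is $E\{1+\int(f-1)(f'-1)\}^n-1$. Since $W\ge0$, it is at most $\Pr(\Omega)^{-2}E(e^W-1)$, with the last expectation unconditional. By Lemma A6 this is $O(1/L)$, which proves (b). ∎

**Proof of the Corollary.** The upper bounds follow from Theorem 1. The lower bounds for testing and for estimating $\theta$ are immediate from Theorem 2.

For the regret, take any $\hat A$ based on $n$ pairs, use $\Pi_{2n}$, and evaluate the empirical discrepancy of $\hat A$ on $n$ further pairs. It is $O_p(n^{-1/2})$ under the null law, hence also under the mixture. It differs from $\int_{\hat A}(f-g)$ by $O_p(n^{-1/2})$. So $\mathcal R(\hat A)\ge c\rho_{2n}-O_p(n^{-1/2})$ under the mixture.

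An honest interval meets $[0,1-c\rho_n]$ with probability at least $1-\alpha$ under the mixture, hence at least $1-\alpha-o(1)$ under the null law. Under the null law it also contains 1 with probability at least $1-\alpha$. This gives (c). ∎

**Proof of Theorem 3.** Constants may depend on $B$. For a set $E$ of area $v$ and $0<z\le1$, Bernstein's inequality gives

$$\Pr\Big(\Big|\hat h(E)-\int_E(f-g)\Big|\ge zv\Big)\le2e^{-cnvz^2}.\tag{9}$$

Fix an interior point $x$ with $\eta(x)=-\alpha<0$. Let $\Delta$ be the supremum of the $u$ such that $x+(u,u)$ lies in the square and $\eta$ is negative there. Put $T=\alpha\Delta\sqrt n$ and $a_0=\alpha/\sqrt T$. Suppose $T\ge\max(16,4B^2)$, so that $a_0\le\alpha/(2B)$.

The mean of $g-f$ on each $E_u^-(x)$ is at least $\alpha/B$. The sets tested in (5) at $a=a_0$ have $nv\alpha^2\ge T$. Among the distinct sets $E_u^-(x)$, the area at least doubles when $u$ doubles, except at one step. Summing (9) gives $\Pr(a^-<a_0)\le Ce^{-cT}$.

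Next take a dyadic $u\in[\Delta/2,\Delta)$. Then $E_u^+(x)$ is a full square on which $f\le g$, and $n(a_0/2)^2u^2\ge T/16\ge1$. If $a^+\ge a_0$, then $\hat h(E_u^+(x))\ge a_0u^2/2$. By (9) this has probability at most $2e^{-cT}$.

Thus $\Pr(a^+\ge a^-)\le C(1+T)^{-2}$, and this bound is trivial for smaller $T$. On a line in direction $(1,1)$, the set $\{\eta<0\}$ is an interval parametrized by $\Delta$, and $\alpha$ is nondecreasing in $\Delta$. So $T$ is increasing with $dT/d\Delta\ge\alpha\sqrt n$ a.e., and

$$\int\alpha(1+T)^{-2}\,d\Delta\le n^{-1/2}.$$

Use $|f-g|\le2B\alpha$ and integrate over the lines. The set $\{\eta>0\}$ is treated symmetrically. Hence $E\,\mathcal R(\hat A)\le Cn^{-1/2}$, and (1) gives the bound for $\hat\theta$.

For optimality, compare $f=g=1$ with $f=1+n^{-1/2}(x_1-\frac12)$, $g=1$. The overlaps differ by $n^{-1/2}/8$, and the chi-squared divergence is at most $e^{1/12}-1$. ∎

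### A.3 Proofs of Lemmas

**Proof of Lemma A1.** Apply (6) with $\phi=\pm1_Q/|Q|$. A union bound shows that, with probability at least $1-C2^{-J}$, all cells satisfy $|\Xi_1(Q)|\le3J|Q|$. A positive cell then has $H(Q)>0$, so it contains a point above $\gamma$. The Lipschitz property gives $\gamma\le\gamma^+$, and likewise $\gamma^-\le\gamma$.

Call $Q$ *clear* if all its points are at vertical distance more than $2|Q|$ from the graphs of $\gamma^-,\gamma,\gamma^+$. A clear cell that meets $\mathcal B$ lies inside $\mathcal B$ and on one side of $\gamma$. It is not positive, since that would force $\gamma^+(t_Q)\le y_Q+|Q|$. Similarly it is not negative. Hence $|H|(Q)=|H(Q)|\le6J|Q|$.

The three graphs are 1-Lipschitz, so $R$ contains at most $C2^i|R|$ cells of level $i$ that are not clear. Partition $R$ into its maximal clear subcells and the remaining cells of level $J$. There are at most $C2^i|R|$ pieces of level $i$. The clear pieces contribute at most $CJ^2|R|$ to $|H|(R\cap\mathcal B)$. By (6), the others contribute at most $C|R|$. ∎

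**Proof of Lemma A2.** Let $v_r=EV_r$, extended additively to larger subcells of $R$. The variables $V_r(Q)$ for distinct $Q$ are independent, and the braces in (3) have mean $H(Q')^2$. So $v_r\ge0$, and $v_{r+1}$ is given by (4) with $v_r$ in place of $V_r$. Note that $k_r\ge J^{1/4}$ for $r<q$.

*Upper bound on the mean.* By (7), $2^iH(Q')^2\le J^3|H|(Q')$, so $v_1\le J^4|H|$. If $v_r\le\Lambda_r|H|$ on cells, the same reasoning gives $v_{r+1}\le J^4\Lambda_r^2|H|$. Thus we can take $\Lambda_r=J^{4(2^r-1)}$. This proves the upper bound on $ES$. It also gives

$$v_r(Q)\le\Lambda|Q|\quad\text{for every }Q\subset R\text{ of level at most }j_r.\tag{10}$$

*Variance.* We show by induction that $\operatorname{var}V_r(Q)\le|Q|^2$. Summing over $Q$ then gives $\operatorname{var}S\le1$.

Let $Q_i(x)$ be the level $i$ cell containing $x$, and put

$$\kappa(x,x')=\sum_i2^i\,1\{Q_i(x)=Q_i(x')\},$$

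where $i$ runs over the range in (3) or (4). In case (3) put $k=K$ and $\mu=|H|$. In case (4) put $k=k_r$ and $\mu=v_r$.

Apart from the factor $1/(3\sqrt k)$, (3) is a second-order Poisson U-statistic, and (4) is an off-diagonal quadratic form in independent variables. In both cases the variance formula for such a form gives the bound

$$2\iint_{Q\times Q}\kappa^2+4\int_Q\Big(\sum_i2^i\mu(Q_i(x))\Big)^2dx .$$

This uses $\nu(f+g)\le N$ in case (3), and the induction hypothesis in case (4).

Since $\kappa^2\le4\sum_i4^i1\{Q_i(x)=Q_i(x')\}$, the first term is at most $8k|Q|^2$. By (7) or (10), the $i$th summand in the second term has squared $L_2$ norm

$$\sum_{Q'\subset Q\text{ of level }i}\mu(Q')^2\le\Lambda^22^{-i}|Q|.$$

Every $i$ in the range exceeds the level of $Q$ by at least $J^{1/4}$. By Minkowski's inequality, the second term is at most $C\Lambda^22^{-J^{1/4}}|Q|^2\le|Q|^2$. The variance is therefore at most $(8k+1)|Q|^2/(9k)\le|Q|^2$.

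*Lower bound on the mean.* Let $w_r=|R|^{-1}\sum v_r(Q)$, summed over the near cells of level $j_r$ in $R$. There are at most $11\cdot2^i|R|$ near cells of level $i$ in $R$. Two applications of Cauchy–Schwarz, with (8), give

$$w_1\ge\frac1{33\sqrt K}\sum_ia_i(R)^2\ge\frac{M_0^2}{33\sqrt K}.$$

We claim that

$$w_r\ge1/J\quad\Longrightarrow\quad w_{r+1}\ge\sqrt{k_r}\,w_r^2/132.\tag{11}$$

Write $k=k_r$. Let $u$ equal $v_r$ on near cells of level $j_r$ and zero on the others, and extend it additively. Put

$$e_i=\frac{2^i}{|R|}\sum_{Q\subset R\text{ of level }i}u(Q)^2,\qquad\sigma_i=\sum_{i'=j_r-k}^{i-1}e_{i'} .$$

Cauchy–Schwarz and (10) give $w_r^2/11\le e_i\le\Lambda w_r$.

Fix $i^*\in[j_r-k/2,\,j_r]$. In the mean of (4), keep only the pairs of near cells that lie in different cells of level $i^*$. All omitted terms are nonnegative, so

$$3\sqrt k\,w_{r+1}\ge\sum_{i=j_r-k}^{i^*-1}\big(e_i-2^{i-i^*}e_{i^*}\big)\ge\sigma_{i^*}-e_{i^*}.$$

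Some such $i^*$ has $e_{i^*}\le\sigma_{i^*}/2$. Otherwise $\sigma_i$ would grow by a factor of at least $3/2$ at each of $k/2$ steps, and we would have $(3/2)^{k/2}w_r^2/11\le k\Lambda w_r$. This is impossible for $w_r\ge1/J$ and $k\ge J^{1/4}$. Since $\sigma_{i^*}\ge kw_r^2/22$, (11) follows.

Put $\zeta_r=2^{-r-10}\sqrt K\,w_r$. Then $\zeta_1\ge4$, and (11) gives $\zeta_{r+1}\ge\zeta_r^2$ inductively. Hence $\zeta_q\ge2^{2^q}\ge J^9$, and $ES\ge w_q\ge2J^8$. ∎

**Proof of Lemma A3.** Flags of distinct cells of one level are independent.

(a) Suppose $|H|(R)<2^{-G}|R|/\Lambda$. Each of the $4^G$ subcells $R'$ lying $G$ levels down has $ES(R',K)\le1$ for all $K$. By Chebyshev's inequality it is flagged with probability at most $J^{-15}$. The expected number of flags is thus at most one, and $R$ is selected with probability at most $1/(J^2)!$.

(b) Suppose $b(R,K_1)\ge50M_0\sqrt J$. We have

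$$b(R,K_1)=2^{-G}\sum_{R'}b(R',K_0),$$

where at most $11\cdot2^G$ terms are nonzero. Each is at most $J^4$ by (7). Terms below $4M_0\sqrt J$ contribute at most $44M_0\sqrt J$. So the number of subcells with $b(R',K_0)\ge4M_0\sqrt J$ is at least $6M_0\sqrt J\,2^G/J^4\ge4J^2$.

The sum of $\sqrt K$ over powers of two $K\le J$ is less than $4\sqrt J$. Each such $R'$ therefore satisfies (8) for some admissible $K$, and is flagged with probability at least $3/4$. By Hoeffding's inequality, $R$ fails to be selected with probability at most $e^{-cJ^2}$.

A union bound over the at most $2\cdot4^J$ cells completes the proof. ∎

**Proof of Lemma A4.** Call a dyadic interval *heavy* if it is the base of a cell with $b(R,K_1)\ge50M_0\sqrt J$. That cell is near and selected. No interval of level $J-K_1+1$ is heavy, so the maximal non-heavy intervals partition $[0,1)$.

Let $I$ be one of them, of level $j$. Divide it into dyadic pieces of level $j+K_1-1\le J$. On each piece let $\beta_0$ be the value of $\gamma$ at the left endpoint, rounded down to a multiple of the length of the piece.

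A dyadic interval is either inside a piece or a union of pieces, so $\beta_0$ satisfies the oscillation condition. If $j=0$, its values are multiples of $2^{-K_1}$. If $j\ge1$, the parent of $I$ is the base of a selected near cell $R$. The values of $\beta_0$ on $I$ are then multiples of $2^{-K_1}|R|$ within $7|R|$ of $y_R$. Hence $\beta_0\in\mathcal C$.

On $I$ we have $|\beta_0-\gamma|\le4\cdot2^{-j-K_1}$. A point with $2\cdot2^{-i}<|y-\gamma(t)|\le4\cdot2^{-i}$ lies in a near cell of level $i$ that does not meet the graph of $\gamma$. Such a cell has $|H|(Q)=|H(Q)|$. By (6), the strip $|y-\gamma(t)|\le2\cdot2^{-J}$ over $I$ has mass at most $4|I|$. The mass of $A_{\beta_0}\triangle A_\gamma$ over $I$ is thus at most

$$|I|\Big(4+\sum_{R\text{ with base }I}b(R,K_1)\Big)\le|I|\,(4+550M_0\sqrt J).$$

Summing over $I$ proves the first claim.

By Lemma A3(a) and (7), the sides of the selected cells of any one level sum to at most $2^G\Lambda J^3$. Hence $\int\#\mathcal D(t)\,dt\le C2^{K_1+G}\Lambda J^4$. Jensen's inequality gives the second claim. ∎

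**Proof of Lemma A5.** Each $A_\beta$ is, up to a null set, a union of cells of level $J$. Expand its indicator in the orthonormal Haar basis, which has three functions $\psi$ for each cell of level $j<J$. Put $Z_\psi=\Xi_3(\psi)$ and $\alpha_\psi(\beta)=2^j\int_{A_\beta}\psi\in[-1,1]$. Then

$$\Xi_3(A_\beta)=\mathrm{area}(A_\beta)\,\Xi_3(1)+\sum_{j<J}T_j(\beta),\qquad T_j(\beta)=2^{-j}\sum_{\psi\text{ of level }j}\alpha_\psi(\beta)Z_\psi .$$

The first term is at most $|\Xi_3(1)|$, whose mean is at most one. By the oscillation condition, at most nine coefficients with a given base are nonzero. By (6), $Ee^{|Z_\psi|}\le2e$. We repeatedly use the inequality $E\max_iW_i\le\log\sum_iEe^{W_i}$.

For $j<G$ we have $|T_j(\beta)|\le9\max_\psi|Z_\psi|$, with the maximum over level $j$. These levels contribute at most $CG^2$. Now fix $j\ge G$.

*Types.* The *type* of $\beta$ is the list of the integers $\lfloor2^{j-G}\beta\rfloor$ at the left endpoints of the dyadic intervals of level $j-G$. In passing from one dyadic level to the next, each such integer has a bounded number of possible values given that of the parent interval. So there are at most $\exp(C2^{j-G})$ types. Two functions of the same type differ everywhere by at most $5\cdot2^{G-j}$. All their nonzero level $j$ coefficients therefore belong to a common *tube* of at most $C2^{j+G}$ cells.

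*Good points.* Call $t$ *good* for $\beta$ at level $j$ if, among the points of $\mathcal D(t)$ within $2^{G+3-j}$ of $\beta(t)$, more than half are within $2^{-G-j}$ of it. Let $\pi_j(\beta)$ be the measure of the points that are not good.

At a point that is not good, the binary logarithm of the ratio of the two counts is at least one. Every count lies between 1 and $\#\mathcal D(t)$. Summing these logarithms over $j$ and telescoping gives

$$\sum_j\pi_j(\beta)\le(2G+3)\int_0^1\log_2\#\mathcal D(t)\,dt.\tag{12}$$

In each type choose a representative $\beta^*$ that minimizes $\pi_j$. Suppose $t$ is good for both $\beta$ and its representative. Each of the two small neighbourhoods lies in both large ones, so the majority conditions force the small ones to intersect. Hence $|\beta(t)-\beta^*(t)|\le2^{1-G-j}$. The remaining $t$, which we call *exceptional*, have measure at most $2\pi_j(\beta)$.

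*Comparison of coefficients.* For a base $I$ of level $j$,

$$\sum_{\psi\text{ with base }I}|\alpha_\psi(\beta)-\alpha_\psi(\beta^*)|\le\min\Big\{18,\ 3\cdot4^j\int_I|\beta-\beta^*|\Big\}.$$

If all of $I$ is exceptional, use the first bound. Otherwise $|\beta-\beta^*|\le5\cdot2^{-j}$ throughout $I$, and we use the second. Summing over $I$ gives

$$\sum_\psi|\alpha_\psi(\beta)-\alpha_\psi(\beta^*)|\le C2^j\{\pi_j(\beta)+2^{-G}\}.$$

Splitting $|Z_\psi|$ at the value $2G$, we obtain

$$|T_j(\beta)|\le|T_j(\beta^*)|+CG\{\pi_j(\beta)+2^{-G}\}+2^{1-j}\sum_{\psi\text{ in the tube}}(|Z_\psi|-2G)_+.\tag{13}$$

*Maxima over types.* The function $\phi=2^{-G/2}\sum_\psi\alpha_\psi(\beta^*)\psi$ satisfies $|\phi|\le2^J$ and $\int\phi^2\le9\cdot2^{j-G}$. By (6) and the count of types, $E\max|T_j(\beta^*)|\le C2^{-G/2}$.

For each of the three Haar orientations, the $Z_\psi$ of level $j$ are independent. The exponential moment of the corresponding part of the last sum in (13) is at most

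$$(1+2e^{1-2G})^{C2^{j+G}}\le\exp(C2^{j-G}).$$

So the maximum over types of the last term in (13) has mean at most $C2^{-G}$.

Sum (13) over $j$, and use (12) and $JG2^{-G/2}\le1$. ∎

**Proof of Lemma A6.** We have $\varepsilon p\le1$, and $e^x\le1+2x$ on $[0,1]$. Expanding the resulting product bounds the expectation by

$$1+\sum_{r\ge0}(2\tau^2\varepsilon)^{r+1}\sum_{u_0<\dots<u_r}E\prod_{a=0}^rp\big(\Gamma(u_a)-\Gamma'(u_a)\big),\tag{14}$$

where the $u_a$ are grid points. Since $p$ is a probability density, the last expectation is at most the supremum of the joint density of $(\Gamma(u_0),\dots,\Gamma(u_r))$.

*A tree of gaps.* Let $E_a=[u_{a-1},u_a)$, with length $\lambda_a$. Rank these gaps by decreasing length, breaking ties from left to right. Build a binary tree whose root is the first-ranked gap, and whose two subtrees are built in the same way from the gaps to its left and to its right. Let $\lambda_a^*\ge\lambda_a$ be the length of the parent of $E_a$, with $\lambda_a^*=1$ at the root. On either side of $E_a$, the nearest earlier-ranked gap, if there is one, is an ancestor of $E_a$. Its length is therefore at least $\lambda_a^*$.

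*Conditional variances.* Let $\bar\xi_a$ be the mean of $\xi$ over $E_a$. We claim that

$$\operatorname{var}(\bar\xi_a\mid\text{earlier-ranked means})\ge c\delta^2\{1+\log(\lambda_a^*/\lambda_a)\}.\tag{15}$$

This variance is a squared distance to a subspace in the space of coefficient vectors $(z_I)$. It is thus at least $\mu^2/\sum z_I^2$ whenever the function $\delta\sum z_I1_I$ has mean $\mu$ on $E_a$ and mean zero on all earlier-ranked gaps. We construct one such vector at each of several levels.

- At the level with $\lambda_a/4<2^{-i}\le\lambda_a/2$, put $z_I=1$ on one dyadic interval inside $E_a$. This level is available because $\lambda_a\ge\varepsilon$.
- At each level with $\lambda_a\le2^{-i}\le\lambda_a^*/2$, put $z_I=1$ on an interval $I$ that covers at least half of $E_a$. Of the earlier-ranked gaps, $I$ can meet only the nearest on each side. Inside each such gap $E$ that it meets, choose an interval $I'$ of the same level and put $z_{I'}=-|I\cap E|/|I|$.

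Each vector has squared norm at most 3, gives mean at least $\delta/4$ on $E_a$, and gives mean zero on the earlier-ranked gaps. The vectors are orthogonal, and there are at least $c\{1+\log(\lambda_a^*/\lambda_a)\}$ of them. Their sum proves (15).

*Summation.* The increments of $\Gamma$ are $\lambda_a\bar\xi_a$. Given them, $\Gamma(u_0)$ has variance at least $1/100$. By (15), the joint density is at most

$$C\prod_{a=1}^r\frac{C}{\delta\lambda_a\sqrt{1+\log(\lambda_a^*/\lambda_a)}}.$$

For any $\lambda^*\le1$, grouping terms dyadically gives

$$\sum_{\lambda\in\{\varepsilon,2\varepsilon,\dots\},\ \lambda\le\lambda^*}\frac{\varepsilon}{\delta\lambda\sqrt{1+\log(\lambda^*/\lambda)}}\le\frac C\delta\sum_{i=1}^Li^{-1/2}\le CL.$$

Fix the shape of the tree and sum over the gap lengths from the leaves to the root. There are at most $4^r$ shapes and $1/\varepsilon$ choices of $u_0$. So (14) is at most $1+C\tau^2\sum_{r\ge0}(C\tau^2L)^r$. Choose $c_0\le1$ so that $Cc_0\le1/2$. ∎
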